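# Convergence Rates of GANs over Arbitrary Distribution Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many more samples a generative adversarial network (GAN) can need than the best estimator, when its discriminator class is chosen freely and its objective is minimized to statistical accuracy. For any class of densities bounded above and below, and any metric loss, whatever can be learned from $n$ samples can be learned by a GAN from $O(n^2)$ unprocessed samples. The square cannot be improved, even for convex classes. If densities may vanish, the sharp bound is $n^3$, and if they are unbounded, no bound in terms of $n$ exists. For Besov IPM losses, we find the exact worst-case GAN exponent over all subclasses of a Hölder ball with a given minimax exponent. It follows that GANs escape the curse of dimensionality on such a class whenever any estimator does. It also follows that, under Wasserstein or total variation loss, there are smooth classes on which no discriminator class attains the minimax rate.

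## 1 Introduction

Let $X_1,\dots,X_N$ be drawn independently from an unknown member $P$ of a class $\mathcal P$, and let $P_N$ be their empirical distribution. In its usual statistical idealization, a GAN fixes a class $\mathcal D$ of discriminators and solves

$$\min_{Q\in\mathcal P} d_{\mathcal D}(Q,P_N),\qquad d_{\mathcal D}(Q,P):=\sup_{f\in\mathcal D}|Qf-Pf|. \tag{$*$}$$

The distance $d_{\mathcal D}$ is an integral probability metric (IPM). The output is judged by a loss $\ell$, which need not equal $d_{\mathcal D}$.

Uppal, Singh and Póczos [17] found the minimax rate when $\mathcal P$ is a Besov ball and $\ell$ is a Besov IPM. They showed that a GAN attains it once $P_N$ is replaced by a wavelet-thresholding estimate, which is already optimal. This paper asks what $(*)$ achieves by itself, with the best possible $\mathcal D$, on an *arbitrary* class $\mathcal P$. There are two reasons to ask.

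1. Rates over a whole Besov ball deteriorate quickly with the dimension. The hope expressed in [17], that GANs learn high-dimensional distributions from few samples, therefore concerns smaller classes with additional structure. These are typically not convex, and they have been analyzed one at a time. One would like to know whether a GAN can exploit every structure that some estimator can.

2. A discriminator class must be small enough to generalize and large enough to separate distributions that are far apart in $\ell$. Arora et al. [1] pointed out that these requirements conflict. Bai, Ma and Risteski [2] reconciled them for several families of generators. One would like to know whether they can always be reconciled, and at what cost.

We answer both questions with matching upper and lower bounds.

## 2 Set up and Notation

We write $Pf=\int f\,dP$ and identify measures with their densities. For a signed measure $\nu$, let $\|\nu\|_{\mathcal D}=\sup_{f\in\mathcal D}|\nu f|$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on sample sizes, on $\mathcal D$, or on the tolerance $\eta$ defined below. Expectations of suprema are outer expectations where necessary.

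### 2.1 Wavelets and Besov Spaces

On the torus $\mathbb T^D$, fix a sufficiently regular, periodized, compactly supported orthonormal wavelet basis $\{1\}\cup\{\psi_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$ [13]. Level $j$ has $\asymp2^{jD}$ wavelets. They have integral zero and supremum $\asymp 2^{jD/2}$, and they are supported in boundedly overlapping cubes of side $\asymp 2^{-j}$. Put $\beta_\lambda(g)=\int g\psi_\lambda$ and

$$|g|_{j,s}:=2^{j(D/2-D/s)}\big\|(\beta_\lambda(g))_{\lambda\in\Lambda_j}\big\|_{\ell^s},\qquad 0<s\le\infty .$$

Then $|g|_{j,s}\lesssim|g|_{j,s'}$ for $s\le s'$. The Besov norm of $B^\sigma_{p,q}$ is $|\int g|+\|(2^{j\sigma}|g|_{j,p})_j\|_{\ell^q}$. For fixed $\sigma_g,L>0$, let

$$\mathcal H:=\{\text{densities } p\ge 1/2 \text{ with } |p|_{j,\infty}\le L2^{-j\sigma_g}\text{ for all }j\}.$$

This is a Hölder ball, and its members are uniformly bounded.

We call $d_{\mathcal F}$ a *Besov IPM with indices* $(\sigma_d,p_d)$ if, modulo constant functions, $\mathcal F$ contains a ball of $B^{\sigma_d}_{p_d,1}$ and lies in a ball of $B^{\sigma_d}_{p_d,\infty}$. This covers every fine index $q_d$, all $L^p$ distances, total variation and the Wasserstein distance. Let $r=p_d'$ be the conjugate exponent and $\nu_j(g):=2^{-j\sigma_d}|g|_{j,r}$. By duality,

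$$\sup_j\nu_j(p-q)\ \lesssim\ d_{\mathcal F}(p,q)\ \lesssim\ \sum_j\nu_j(p-q),\qquad p,q\in\mathcal H. \tag{1}$$

### 2.2 Formal Problem Statement

Let $\mathcal P$ be any class of distributions on a space $\mathcal X$, and let $\ell$ be any measurable metric on distributions. The minimax risk $M_n$ is the infimum of those $\epsilon$ for which some estimator using $n$ samples is within $\epsilon$ of $P$ with probability at least $0.9$, for every $P\in\mathcal P$.

**Definition 1 (GAN Risk).** The *generalization error* of a uniformly bounded class $\mathcal D$ is

$$\rho_N=\rho_N(\mathcal D):=\sup_{P\in\mathcal P}\mathbb E\,d_{\mathcal D}(P,P_N).$$

For $\eta\in(0,1]$, call $Q\in\mathcal P$ an *$\eta$-solution* if

$$d_{\mathcal D}(Q,P_N)\le\inf_{Q'\in\mathcal P}d_{\mathcal D}(Q',P_N)+\eta\rho_N.$$

The *GAN risk* $G_N^\eta$ is the infimum of those $\epsilon$ for which some $\mathcal D$ has the following property. For every $P\in\mathcal P$, with probability at least $0.9$, all $\eta$-solutions are within $\epsilon$ of $P$.

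The class $\mathcal D$ may depend on $\mathcal P$, $\ell$ and $N$, and its size and architecture are unrestricted. Adding instance noise to both real and generated samples only changes $\mathcal D$, so it is included. Measuring optimization error against statistical error is the standard convention [3]. Proposition 6 shows that the question becomes trivial at $\eta=0$.

By Markov's inequality and the triangle inequality, with probability at least $0.9$,

$$d_{\mathcal D}(P,Q)\le21\rho_N\quad\text{for every $1$-solution } Q. \tag{2}$$

Two features of $\mathcal P$ enter our bounds. The first is the least $K\in[1,\infty]$ such that $P\le KQ$ for all $P,Q\in\mathcal P$. The second is the capacity

$$I_n=I_n(\mathcal P):=1+\inf_\Pi\sup_{P\in\mathcal P}\mathrm{KL}(P^n\|\Pi),$$

where $\Pi$ ranges over laws on $\mathcal X^n$. If all densities with respect to some probability measure are at most $B$, then $I_n\le1+n\log B$.

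## 3 Related Work

**GANs over particular classes.** Minimax rates under IPM losses are known for Sobolev and Besov balls [12, 14, 17] and for distributions on manifolds [16]. Stéphanovitch, Aamari and Levrard [15] show that suitably designed Wasserstein GANs are minimax for smooth pushforward models. Juditsky and Nemirovski [10] design estimators of the form $(*)$ for convex signal sets and prove near-optimality for several families of them. These results all use specific properties of the class.

**Discrimination and generalization.** The tradeoff raised in [1] is studied further in [21] and [2]. The constructions of [2] cover, among other families, Gaussian mixtures, exponential families and invertible networks. The closest general tool is the minimum distance estimator of Yatracos [20]; see also [8]. Combined with the entropy bounds of Yang and Barron [19], it gives a GAN that reaches accuracy $O(\epsilon)$ from $O(I_n/\epsilon^2)$ samples when $\epsilon>M_n$ and the loss is the IPM of a class bounded by 1. That argument does not apply to general metrics, and it degenerates for losses such as $L^\infty$.

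We know of no earlier lower bound that holds for every discriminator class and exceeds the minimax risk by a power of the sample size.

**Techniques.** Our general upper bound uses a hybrid argument. Feldman and Ghazi [9] use a related reduction to simulate multi-sample statistical queries by single-sample ones. We combine it with Hoeffding's decomposition and a PAC-Bayesian inequality [5]. Part of the Besov upper bound adapts [19, 20]. The lower bounds use the principle that a random vector dominated by noise is small in every norm in which the noise is small. This idea is familiar in discrepancy theory [7].

## 4 Main Results

The paper makes three contributions.

1. For every class and every metric, a GAN matches the best $n$-sample estimator, up to a factor of 4, using $O(n\min\{K,n\}I_n)$ samples (Theorem 2). This is sharp both for bounded $K$ and for $K=\infty$ (Theorem 3).
2. Under Besov IPM losses, we find the worst GAN exponent among all subclasses of $\mathcal H$ with a given minimax exponent (Theorem 4).
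3. The lower bounds extend to other adversarial objectives, generator classes and penalties (Proposition 5).

### 4.1 Sample Complexity over Arbitrary Classes

**Theorem 2 (Upper Bound).** *For every class $\mathcal P$, every metric $\ell$ and every $n$,*

$$G_N^1\le4M_n\qquad\text{whenever}\qquad N\ge15000\,n\min\{K,n\}\,I_n .$$

*In particular, $O(n^2)$ samples suffice if the densities are bounded above and below, and $O(n^3)$ suffice if they are bounded above.*

The discriminators are built from an optimal estimator. We run it on two samples and test whether its answers agree. We then leave one data point free and average over the others. The resulting function of the free point is a discriminator.

**Theorem 3 (Lower Bound).** *There are absolute constants $c,C>0$ such that the following holds for all $\eta\in(0,1]$ and all integers $n\ge C/\eta^2$ and $I\ge1$.*

*(a) If $I\le n$, there is a finite class of densities with values in $[1/2,3/2]$ and capacity at most $CI$ at every sample size such that, for every metric,*

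$$M_{Cn}=0\qquad\text{and}\qquad G_N^\eta>0\ \text{ for all } N\le c\eta^2nI .$$

*On its convex hull there is an IPM loss with $M_{Cn}\le1/10$ and $G_N^\eta\ge1$ for the same $N$.*

*(b) There is a finite class of densities bounded by $2^{\lceil I/n\rceil}$, with capacity at most $CI$ at every sample size, such that, for every metric,*

$$M_{Cn}=0\qquad\text{and}\qquad G_N^\eta>0\ \text{ for all } N\le c\eta^2n^2I .$$

Taking $I=n$ shows that the square and the cube in Theorem 2 are both necessary. Letting $I\to\infty$ in (b) shows that, for unbounded densities, no function of $n$ bounds the sample complexity of a GAN.

### 4.2 Rates under Besov IPM Losses

The classes in Theorem 3 are rough and depend on $n$. We now consider a fixed smooth class and a standard loss. Assume $0\le\sigma_d<D/2$ and $1\le p_d\le\infty$. (For larger $\sigma_d$, the choice $\mathcal D=\mathcal F$, truncated at a suitable level, already gives the parametric rate up to logarithms.) Put

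$$\alpha_0=\frac{\sigma_g+\sigma_d}{2\sigma_g+D},\quad h_0=\frac D{2\sigma_g+D},\quad \tau=\min\Big\{r,\frac{2\sigma_g}{\sigma_g+\sigma_d}\Big\},\quad \omega=\min\Big\{\frac1r,\frac12-\frac{\sigma_d}D\Big\}.$$

Here $\alpha_0$ is the "dense" exponent of [17], which governs the whole ball $\mathcal H$. For $\alpha\in[\alpha_0,1/2]$, define

$$h=h_0-\tau(\alpha-\alpha_0),\qquad \delta_1=\frac{(1-\omega\tau)(\alpha-\alpha_0)}{\alpha_0+\omega h_0},\qquad \delta=\min\{h,\delta_1\}. \tag{3}$$

Then $0\le\delta\le h<1$.

**Theorem 4 (Worst-Case Rate of a GAN).** *Let the loss be a Besov IPM with indices $(\sigma_d,p_d)$, and let $\alpha\in[\alpha_0,1/2]$.*

*(a) Every class $\mathcal P\subseteq\mathcal H$ with $M_n\lesssim n^{-\alpha}$ satisfies*

$$G_N^1\lesssim N^{-\frac{\alpha}{1+\delta}}\log^3N,\qquad N\ge2.$$

*(b) If $\delta>0$, there is a class $\mathcal P\subseteq\mathcal H$ with $M_n\lesssim n^{-\alpha}$ such that, for all $N$ and all $\eta\in[N^{-\sigma_g/D},1]$,*

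$$G_N^\eta\gtrsim(\eta^2/N)^{\frac{\alpha}{1+\delta}} .$$

For example, take Wasserstein loss with $D=10$ and $\sigma_g=1$. On every subclass of $\mathcal H$ that can be learned at rate $N^{-1/2}$, some GAN converges at rate $N^{-5/14}$, up to logarithms. On one such subclass, no GAN with fixed $\eta$ converges faster.

The class in (b) is simple to describe. A faint coarse pattern is recorded, up to an overall sign, in a fine texture elsewhere in the density. An estimator reads the pattern from the texture and then tests a single sign. In the difference of two candidates with opposite signs, however, the texture cancels. The discriminator class must therefore be able to test every possible pattern, and so it also responds to noise.

### 4.3 Other Objectives and Exact Optimization

Each lower bound above comes from a pair $P,Q\in\mathcal P$ that is far apart in $\ell$ but satisfies $d_{\mathcal D}(P,Q)\le\eta\rho_N$. Such pairs also obstruct more general methods.

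**Proposition 5.** *Let $\mathcal G$ be any set of distributions, and let*

$$J(G)=\sup_{f\in\mathcal D}\{P_Nf-c(f,G)\},\qquad G\in\mathcal G,$$

*where $c$ does not depend on the data, $\inf J$ is finite and $\rho_N>0$. Suppose that for every $P\in\mathcal P$, with probability at least $0.9$, all $G$ with $J(G)\le\inf J+13\rho_N$ are within $\epsilon$ of $P$. Then $\ell(P,Q)\le2\epsilon$ for all $P,Q\in\mathcal P$ with $d_{\mathcal D}(P,Q)\le\rho_N$.*

At this tolerance, the lower bounds therefore hold, up to constants, for the original GAN objective and for $f$-GANs. They also allow arbitrary penalties on either player, arbitrary generator classes, and linear smoothing of the data.

Some tolerance is needed, because exact optimization allows a GAN to imitate any estimator.

**Proposition 6.** *Let $\mathcal P$ consist of nonatomic distributions, and let $\mathcal F=-\mathcal F$ be bounded by 1. For every $\mathcal P$-valued estimator $\hat P$ that ignores the order of the sample, there is a class $\mathcal D$ such that, almost surely,*

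$$d_{\mathcal D}(Q,P_N)=2N+d_{\mathcal F}(Q,\hat P)\quad\text{for all } Q\in\mathcal P.$$

These discriminators memorize the sample. The useful part of their objective is a vanishing fraction of their generalization error.

## 5 Discussion of Results

A GAN needs $n^{1+\delta}$ samples in the worst case to do what the best estimator does with $n$. For common losses, (3) gives the following values.

| Loss | $\delta$ | GAN exponent as $D\to\infty$ |
|---|---|---|
| $L^2$ | $0$ | $\alpha$ |
| Total variation | $\alpha-\alpha_0$ | $\alpha/(1+\alpha)$ |
| Wasserstein ($\sigma_g\ge1$, $D\ge3$) | $(1+2/D)(\alpha-\alpha_0)$ | $\alpha/(1+\alpha)$ |
| Sobolev ($p_d=2$) | $(2\sigma_d/D)(\alpha/\alpha_0-1)$ | $\alpha/\big(1+\frac{2\alpha\sigma_d}{\sigma_g+\sigma_d}\big)$ |
| $L^\infty$ | $\min\{1-2\alpha,\ \alpha/\alpha_0-1\}$ | $\alpha/(2-2\alpha)$ |

**Role of the exponent $\alpha$.** At $\alpha=\alpha_0$ nothing is lost, in agreement with [17]. This case is exceptional. For $\alpha_0<\alpha<1/2$, we have $\delta>0$ unless $(\sigma_d,p_d)=(0,2)$. Optimality over a full smoothness ball thus does not carry over to its structured subclasses.

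**Role of the dimension.** Since $\delta<1$, the GAN exponent always exceeds $\alpha/2$. If the minimax exponent stays bounded away from zero as $D$ grows, then so does the GAN exponent, whatever structure is responsible. The constant in Theorem 2 does not involve the dimension either.

**Role of the power $p_d$.** The minimum defining $\tau$ decides whether the least favorable texture is sparse or dense. The minimum defining $\omega$ decides the same for the pattern. The minimum defining $\delta$ separates two discriminator designs: Yatracos-type discriminators give $\delta_1$, and those of Theorem 2 give $h$. Under $L^\infty$ loss, the bound for the first design is only the ambient exponent $\alpha_0$, and it is Theorem 2 that removes the curse of dimensionality.

**Size of the discriminators.** On a finite sample space, such as a space of digital images, no averaging is needed. Take the test $T$ of Appendix B and fix all but one of its $2n$ inputs. Replacing $P$ by $Q$ in one input at a time shows that these functions separate every pair with $\ell(P,Q)>4\epsilon$ by at least $0.6/n$. There are at most $2n|\mathcal X|^{2n}$ of them, so $O(n^3\log|\mathcal X|)$ samples suffice. Each discriminator consists of two runs of the estimator and one distance comparison.

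**Conclusions.** Over classes of bounded densities, discrimination and generalization can always be reconciled at polynomial cost, and we have found that cost in the worst case. The upper bounds assert that good discriminator classes exist; they do not provide efficient training. The lower bounds do not cover optimization to polynomially small relative error beyond the stated range. Nor do they cover nonlinear preprocessing as in [17], discriminators that see several samples at once, or a discriminator class selected from a pilot sample. Any general guarantee that improves on Theorems 2 and 4 must leave the framework of Definition 1 in some such way.

## Appendix A. Technical Lemmas

We use the following standard facts.

- *Fano's inequality* [6]. If $m$ members of a class $\mathcal B$ can be identified from $n$ samples with probability $0.9$, then $\log m\lesssim I_n(\mathcal B)$.
- *Varshamov–Gilbert bound* [18]. There are $2^H$ words in $\{\pm1\}^{8H}$ at mutual Hamming distance at least $H$.
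- *Bernstein's maximal inequality* [4]. For $m$ functions with variance at most $v$ and supremum norm at most $b$,
$$\mathbb E\max_f|(P_N-P)f|\lesssim\sqrt{v\log(2m)/N}+b\log(2m)/N.$$
- *Contraction principle* [11]. For any seminorm, independent fair signs $u_k$, and $t_k\ge t\ge0$, we have $\mathbb E\|\sum t_ku_kx_k\|\ge t\,\mathbb E\|\sum u_kx_k\|$.

Let $P\in\mathcal P$. Let a sign $S$ and a finitely valued variable $W$ be coupled in any way with a sample from $P$. Jensen's inequality gives

$$\rho_N(\mathcal D)\ge\mathbb E\,\big\|\mathbb E[S(P_N-P)\mid W]\big\|_{\mathcal D}. \tag{4}$$

The next two lemmas choose couplings for which the conditional mean can be computed exactly.

**Lemma 7.** *Let $\mathcal X=\mathcal X_1\sqcup\mathcal X_2$ with $\mathcal X_2=\{\pm1\}^{2^I}$. Suppose that $\mu\in\mathcal P$ gives mass $1/2$ to $\mathcal X_2$ and is uniform there. Let $\xi_u$, $1\le u\le2^I$, be the coordinate functions of $\mathcal X_2$, extended by zero and viewed as densities with respect to $\mu$. For every $\mathcal D$, some $u$ satisfies*

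$$\|\xi_u\|_{\mathcal D}\lesssim\sqrt{1+N/I}\ \rho_N .$$

*Proof.* Sample from $\mu$. Let $W$ maximize $|P_N\xi_u|$ over $u$, and let $S$ be the sign of $P_N\xi_W$. Break all ties uniformly at random. Consider the signed measure $\mathbb E[S(P_N-\mu)\mid W=u]$.

Flipping one coordinate of $\mathcal X_2$ in all sample points preserves both the law of the sample and $W$. On $\{W=u\}$, it reverses $S$ exactly when the flipped coordinate is $u$. The signed measure is therefore odd in coordinate $u$ and even in the others. It vanishes on $\mathcal X_1$, where the flips act trivially. Hence its density is $t\xi_u$ for some $t$.

Integrating against $\xi_u$ and using the symmetry among indices gives $t=2\,\mathbb E\max_u|P_N\xi_u|$. A sum of $m$ fair signs is at least $x\in[0,m]$ with probability at least $ce^{-Cx^2/m}$. So the largest modulus among $2^I$ independent such sums has mean $\gtrsim\min\{m,\sqrt{mI}\}$. With probability at least $1/2$, at least $N/2$ points fall in $\mathcal X_2$. Thus $t\gtrsim\min\{1,\sqrt{I/N}\}$, and (4) completes the proof. ∎

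**Lemma 8.** *Suppose that $\mathcal P$ contains a density $p$ on $\mathbb T^D$ with values in $[1/2,3/2]$. Let $\psi_1,\dots,\psi_H$ be wavelets of level $j$, supported in disjoint cubes $C_k$ of volume $\asymp2^{-jD}$. For every $\mathcal D$, some $u\in\{\pm1\}^H$ satisfies*

$$\Big\|\sum_ku_k\psi_k\Big\|_{\mathcal D}\lesssim\sqrt{N+2^{jD}}\ \rho_N .$$

*Proof.* Sample from $p$, and let $a=2\max_k\|\psi_k\|_\infty$. To each sample point $X\in C_k$, independently attach a sign $\zeta$ with conditional mean $\psi_k(X)/(ap(X))$. Since $\int\psi_k=0$, this sign is fair given $X\in C_k$. Given the cube and the sign, $X$ has density $(p+\zeta\psi_k/a)1_{C_k}/P(C_k)$.

Let $\Sigma_k$ be the sum of the signs in $C_k$. Let $W_k$ be the sign of $\Sigma_k$, with ties broken by a fair coin. Then $W$ is uniform on $\{\pm1\}^H$ and independent of the assignment of points to cubes. Also $\mathbb E[\Sigma_k\mid W]=W_k\mathbb E|\Sigma_k|$. Therefore

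$$\mathbb E[P_N-P\mid W]=\sum_kt_kW_k\psi_k,\qquad t_k=\frac{\mathbb E|\Sigma_k|}{a\,m_k},\qquad m_k=NP(C_k).$$

We have $\mathbb E\Sigma_k^2=m_k$ and $\mathbb E\Sigma_k^4\le m_k+3m_k^2$. Hölder's inequality gives $\mathbb E|\Sigma_k|\ge m_k/\sqrt{1+3m_k}$, so $t_k\gtrsim(N+2^{jD})^{-1/2}$. Apply (4) with $S=1$, followed by the contraction principle. ∎

## Appendix B. Proof of the Upper Bound

We prove Theorem 2. Fix $\epsilon>M_n$ and an estimator $\hat P$ that is $\epsilon$-accurate with probability at least $0.9$.

**The discriminators.** For $y,x\in\mathcal X^n$, put

$$T(y,x)=1\{\ell(\hat P(y),\hat P(x))\le2\epsilon\}.$$

If $\ell(P,Q)>4\epsilon$, then $(P^n\otimes P^n)T\ge0.8$ and $(P^n\otimes Q^n)T\le0.2$.

For $x\in\mathcal X^{2n}$, let $\bar T(y,x)$ be the average of $T(y,\cdot)$ over all ordered choices of $n$ distinct coordinates of $x$. For $z=(y,x_2,\dots,x_{2n})$, define

$$g_z(x_1)=2n\,\bar T(y,x_1,x_2,\dots,x_{2n}).$$

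Half of the choices involve $x_1$, so $g_z$ has oscillation at most $n$.

Given $P,Q\in\mathcal P$, put $R_t=tP+(1-t)Q$ and

$$\pi_{P,Q}=\int_0^1P^n\otimes R_t^{2n-1}\,dt,\qquad f_{P,Q}=\int g_z\,\pi_{P,Q}(dz).$$

Let $\mathcal D=\{f_{P,Q}:P,Q\in\mathcal P\}$.

**Discrimination.** Since $\bar T$ is symmetric in $x$,

$$(P-Q)f_{P,Q}=\int_0^1\frac d{dt}(P^n\otimes R_t^{2n})\bar T\,dt=(P^n\otimes P^n)T-(P^n\otimes Q^n)T .$$

Thus

$$\ell(P,Q)>4\epsilon\quad\Longrightarrow\quad d_{\mathcal D}(P,Q)\ge0.6. \tag{5}$$

**Variance.** Fix $y$ and $t$. Take the Hoeffding decomposition of the symmetrization of $T(y,\cdot)$ under $R_t^n$, and let $v_k$ be the total variance of its terms of order $k\ge1$. Then $\sum_kv_k\le1/4$.

Under $R_t^{2n}$, the terms of order $k$ in $\bar T(y,\cdot)$ have total variance $v_k\binom nk/\binom{2n}k\le2^{-k}v_k$. A fraction $k/(2n)$ of these terms involve $x_1$. Hence

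$$\mathbb E_{x_2,\dots,x_{2n}}\mathrm{Var}_{R_t}(g_z)\le4n^2\sum_k\frac k{2n}2^{-k}v_k\le\frac n4 .$$

Let $P_0\in\mathcal P$ be the true distribution. If $K<\infty$, then $P_0\le KR_t$, so $\mathrm{Var}_{P_0}(g_z)\le K\,\mathrm{Var}_{R_t}(g_z)$. In all cases $\mathrm{Var}_{P_0}(g_z)\le n^2/4$. With $V=n\min\{K,n\}$, we obtain

$$\int\mathrm{Var}_{P_0}(g_z)\,\pi_{P,Q}(dz)\le V/4. \tag{6}$$

**Information.** Choose $\Pi$ with $\mathrm{KL}(P^n\|\Pi)\le I_n$ for all $P\in\mathcal P$. We can generate $z\sim\pi_{P,Q}$ from five independent blocks, three with law $P^n$ and two with law $Q^n$. Use the first block as $y$ and draw $t$ uniformly from $[0,1]$. Let each $x_i$ be the $i$-th remaining $P$-point with probability $t$, and the $i$-th $Q$-point otherwise.

Let $\pi_0$ be the law produced when all five blocks have law $\Pi$. It does not depend on $P$ or $Q$, and data processing gives

$$\mathrm{KL}(\pi_{P,Q}\|\pi_0)\le5I_n. \tag{7}$$

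**Generalization.** Let $s=1/(25V)$, so that $s\le1/n$. Put

$$Z=\sum_\pm\int\exp\big(\pm sN(P_N-P_0)g_z-s^2N\,\mathrm{Var}_{P_0}(g_z)\big)\,\pi_0(dz).$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb EZ\le2$. Apply the inequality $\int F\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\log\int e^Fd\pi_0$ together with (6) and (7). Simultaneously for all $P,Q$,

$$sN\,|(P_N-P_0)f_{P,Q}|\le s^2NV/4+5I_n+\log Z .$$

Taking the supremum and then the expectation gives $\rho_N\le0.01+150VI_n/N\le0.02$.

By (2), with probability at least $0.9$, every $1$-solution $Q$ has $d_{\mathcal D}(P_0,Q)\le0.42$. By (5), it then has $\ell(P_0,Q)\le4\epsilon$. ∎

## Appendix C. Proof of the Lower Bound

We prove Theorem 3. We use the space of Lemma 7, with $\mathcal X_1$ finite and $\mu$ uniform on each half. Both finite classes below have $2^{I+1}+1$ members, which bounds their capacity.

**Part (a).** Let $\mathcal X_1$ be a second copy of $\{\pm1\}^{2^I}$, with coordinate functions $\chi_u$ extended by zero. Consider the densities

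$$p=1+\frac12\sum_uw_u\chi_u+\frac1{2\sqrt n}\sum_ut_u\xi_u,\qquad|t_u|\le w_u,\quad\sum_uw_u\le1 .$$

The finite class consists of $\mu$ and the densities $p_{u,\pm}$ with $w_u=1$ and $t_u=\pm1$. The displayed set is its convex hull. On the hull we use the IPM of $\{4\sqrt n\,\xi_u\}$, which equals $\max_u|t_u-t_u'|$.

*Estimation.* From $m=Cn$ samples, form the unbiased estimates $\hat w_u=4P_m\chi_u$ and $\hat t_u=4\sqrt n\,P_m\xi_u$. Let $\theta=1/60$. At most 60 indices have $w_u\ge\theta$, and $I\le n$. So for large $C$, Hoeffding's inequality gives, with probability at least $0.9$,

$$|\hat w_u-w_u|\le\theta\ \text{ for all }u,\qquad|\hat t_u-t_u|\le\theta\ \text{ whenever }w_u\ge\theta.$$

Set $\hat t_u$ to zero unless $\hat w_u\ge2\theta$. The resulting vector is within $3\theta$ of $t$ in the maximum norm. This identifies a member of the finite class exactly. On the hull, projecting onto the class gives error at most $6\theta=1/10$.

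*GANs.* Fix $\mathcal D$. If $n\ge C/\eta^2$ and $N\le c\eta^2nI$, Lemma 7 provides $u$ with $\|\xi_u\|_{\mathcal D}/\sqrt n\le\eta\rho_N/2$. Let the truth be $p_{u,+}$, and take any $(\eta/2)$-solution.

Reversing the sign of its parameter $t_u$ keeps it in the class and changes its objective by at most $\eta\rho_N/2$. Hence some $\eta$-solution has $t_u\le0$. This solution differs from the truth, and its IPM loss is at least 1.

**Part (b).** Let $k=\lceil I/n\rceil$ and $\mathcal X_1=\{1,\dots,2^k\}^{2^I}$, with coordinates $\chi_u$. The class consists of $\mu$ and the densities

$$p_{u,s}=\begin{cases}2^k\,1\{\chi_u=1\}&\text{on }\mathcal X_1,\\ 1+(1-s/n)\,\xi_u&\text{on }\mathcal X_2,\end{cases}\qquad s\in\{0,1\}.$$

*Estimation.* With $Cn$ samples, at least $n+7$ fall in $\mathcal X_1$ with probability $0.99$. Given this, the chance that some wrong index $u$ has $\chi_u=1$ at all of them is at most $2^I2^{-k(n+7)}\le2^{-7}$. This identifies $u$, or shows that the truth is $\mu$. The event $\{\xi_u=-1\}$ has probability $s/(4n)$, so $Cn$ samples also reveal $s$ with probability $0.99$.

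*GANs.* We have $p_{u,0}-p_{u,1}=\xi_u/n$. If $N\le c\eta^2n^2I$, Lemma 7 provides $u$ for which this difference has $\mathcal D$-norm at most $\eta\rho_N$. Let the truth be $p_{u,0}$. Either it is not a minimizer, or $p_{u,1}$ is an $\eta$-solution. In both cases some $\eta$-solution differs from the truth. ∎

## Appendix D. Proof of Theorem 4

We use two identities that follow from the definitions:

$$\alpha_0+\Big(\frac12-\frac{\sigma_d}D\Big)h_0=\frac12,\qquad(1+\delta_1)(\alpha_0+\omega h_0)=\alpha+\omega h. \tag{8}$$

### Upper Bound

Choose $C_0$ larger than the diameter of $\mathcal P$ and such that $\epsilon_n:=C_0n^{-\alpha}>M_n$ for all $n$. Below, $n\ge2$ is a power of two. Put

$$t_j(n)=\min\{\sqrt{2^{jD}/n},\ 2^{-j\sigma_g}\}.$$

The two entries are equal at $2^j=n^{h_0/D}$.

**Step 1: capacity of a small ball.** Fix $p_0\in\mathcal P$ and let $\mathcal B=\{p\in\mathcal P:d_{\mathcal F}(p,p_0)\le4\epsilon_n\}$. For $p\in\mathcal B$, put $g=p-p_0$. Since $\tau\le\min\{r,2\}$, the Hölder constraint and (1) give

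$$\sum_{\lambda\in\Lambda_j}\min\{1,n\beta_\lambda(g)^2\}\lesssim n\,t_j(n)^{2-\tau}|g|_{j,\tau}^\tau\lesssim n\,t_j(n)^{2-\tau}(\epsilon_n2^{j\sigma_d})^\tau .$$

The right side is nondecreasing in $j$ up to $2^j=n^{h_0/D}$. Beyond that point it is nonincreasing, because $\tau(\sigma_g+\sigma_d)\le2\sigma_g$. Its maximum is $\lesssim n^{h_0}(\epsilon_nn^{\alpha_0})^\tau\asymp n^h$.

The left side is also $\lesssim n2^{-2j\sigma_g}$, so the levels beyond a large multiple of $\log n$ contribute $O(1)$ in total. Thus

$$\sum_\lambda\min\{1,n\beta_\lambda(g)^2\}\le E:=Cn^h\log n .$$

Round each coefficient of $g$ toward zero to a multiple of $n^{-1/2}$. At most $E$ rounded coefficients are nonzero. By the Hölder constraint, their positions and values range over sets of size polynomial in $n$. The squared rounding error is at most $E/n$.

This splits $\mathcal B$ into at most $\exp(CE\log n)$ cells, each of squared $L^2$ diameter at most $4E/n$. Pick one density $q$ in each cell, and let $\Pi$ be the uniform mixture of the laws $q^n$. On $\mathcal H$ we have $\mathrm{KL}(p\|q)\le2\|p-q\|_2^2$. It follows that

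$$I_n(\mathcal B)\lesssim n^h\log^2n. \tag{9}$$

**Step 2: entropy and capacity of $\mathcal P$.** Points more than $2\epsilon_n$ apart can be identified from $n$ samples. By Fano's inequality and (9), a maximal such subset of $\mathcal B$ has log-cardinality $\lesssim n^h\log^2n$. It is a $2\epsilon_n$-net of $\mathcal B$.

Since $2\epsilon_{n/2}\le4\epsilon_n$, we can iterate over the sample sizes $2,4,\dots,n$. We obtain a $2\epsilon_n$-net $\mathcal N\subseteq\mathcal P$ with

$$\log|\mathcal N|\le H:=Cn^h\log^3n.$$

Mixing the laws $\Pi$ of Step 1 over the centers in $\mathcal N$ gives $I_n(\mathcal P)\lesssim H$.

**Step 3: the exponent $h$.** The ratio $K$ is bounded on $\mathcal H$. Theorem 2 gives $G_N^1\le4\epsilon_n$ once $N\ge Cn^{1+h}\log^3n$. This proves (a) with $h$ in place of $\delta$.

**Step 4: the exponent $\delta_1$.** Put $\Xi=H^\omega N^{-\alpha_0-\omega h_0}$. Suppose that

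$$|g|_{j,\infty}\le t_j(N)\qquad\text{and}\qquad|g|_{j,2}\le\sqrt{H/N}. \tag{10}$$

Since $1/\omega\ge\max\{r,2\}$, interpolation gives

$$\nu_j(g)\lesssim2^{-j\sigma_d}(H/N)^\omega\,t_j(N)^{1-2\omega}\le\Xi. \tag{11}$$

The last inequality holds because $\omega\le1/2-\sigma_d/D$, so the middle expression is largest at $2^j=N^{h_0/D}$.

Let $d_*(p,q)=\max_j\nu_j(p-q)$. For each pair $p',q'\in\mathcal N$, choose a level $j$ and a function $f$ in the span of that level such that

$$\int f\,(p'-q')=d_*(p',q'),\qquad\Big|\int fg\Big|\le\nu_j(g)\ \text{ for all }g.$$

The support function of the intersection of the two balls in (10) is the infimal convolution of their support functions. By (11), we can therefore write $f=f_1+f_2$, within level $j$, with

$$2^{-jD/2}t_j(N)\sum_\lambda|\beta_\lambda(f_1)|+\sqrt{H/N}\,\|f_2\|_2\lesssim\Xi. \tag{12}$$

Let $\tilde f_1=f_1$ if $2^j\le N^{h_0/D}$, and $\tilde f_1=0$ otherwise. Let $\tilde f_2$ be $f_2$ clipped at $\pm\sqrt{N/H}\,\|f_2\|_2$. Let $\mathcal D$ consist of the resulting functions $\tilde f=\tilde f_1+\tilde f_2$. There are at most $e^{2H}$ of them.

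*Discrimination.* Clipping changes $f_2$ by at most $\sqrt{H/N}\|f_2\|_2$ in $L^1$. When $f_1$ is dropped, its weight in (12) is $2^{-j(\sigma_g+D/2)}$, which bounds the level-$j$ coefficients of members of $\mathcal H$ up to the factor $L$. Hence $|(P-Q)(f-\tilde f)|\lesssim\Xi$ for all $P,Q\in\mathcal P$. Using the function attached to the net points nearest to $P$ and $Q$, we get

$$d_*(P,Q)\le d_{\mathcal D}(P,Q)+C(\epsilon_n+\Xi). \tag{13}$$

*Generalization.* Since $h_0<1$, Bernstein's inequality bounds the expected maximum of $|(P_N-P)\psi_\lambda|$ over the levels with $2^j\le N^{h_0/D}$ by $C\sqrt{\log N/N}$. At these levels the weight of $f_1$ in (12) is $N^{-1/2}$. The functions $\tilde f_1$ thus contribute $\lesssim\Xi\sqrt{\log N}$ to $\rho_N$.

The functions $\tilde f_2$ have standard deviation $\lesssim\Xi\sqrt{N/H}$ and supremum norm $\lesssim\Xi N/H$. By Bernstein's inequality they contribute $\lesssim\Xi$. Hence $\rho_N\lesssim\Xi\sqrt{\log N}$.

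Choose $n\asymp N^{1/(1+\delta_1)}$. By (8), $\Xi\lesssim n^{-\alpha}\log^{3/2}N$. On $\mathcal H$, (1) gives $d_{\mathcal F}\lesssim d_*\log N+1/N$. Now (2) and (13) prove (a) with $\delta_1$ in place of $\delta$. Together with Step 3, this proves (a). ∎

### Lower Bound

Since $\delta>0$, we have $\alpha>\alpha_0$ and $0<h<h_0$. The class is built in stages $i\ge i_0$. Let $n_i=A^i$ and $N_i=n_i^{1+\delta}$, and let $H_i\asymp n_i^h$ be integers. The constants $A$ and $i_0$ will be large.

**Step 1: the pattern.** Consider $H_i$ coefficients of size $N_i^{-1/2}$ at a level $j_i$ with $2^{j_i}\asymp n_i^\gamma$. Their norm $\nu_{j_i}$ is $\asymp n_i^{e(\gamma)}$, where

$$e(\gamma)=\gamma\Big(\frac D2-\frac Dr-\sigma_d\Big)+\frac hr-\frac{1+\delta}2 .$$

We claim that $e(\gamma)=-\alpha$ for some

$$\gamma\in\big[h/D,\ (1+\delta)h_0/D\big]. \tag{14}$$

By (8), the values of $e$ at the endpoints are $\omega'h-(1+\delta)(\alpha_0+\omega'h_0)$. Here $\omega'=1/2-\sigma_d/D$ on the left and $\omega'=1/r$ on the right. At the endpoint with $\omega'=\omega$, this value is

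$$-\alpha+(\delta_1-\delta)(\alpha_0+\omega h_0)\ge-\alpha.$$

If $\delta=\delta_1$, equality holds. Otherwise $\delta=h$, and $e(h/D)=-1/2-h\sigma_d/D\le-\alpha$. The claim follows by continuity.

Fix this $\gamma$. Choose wavelets $\psi_{i,1},\dots,\psi_{i,H_i}$ of level $j_i$, supported in disjoint cubes within $\{0<x_1<1/2\}$. The left end of (14) makes this possible if the constant in $H_i$ is small. For $u\in\{\pm1\}^{H_i}$, put

$$v_i(u)=N_i^{-1/2}\sum_ku_k\psi_{i,k}.$$

The claim, the inequality $\delta\le h$, and the right end of (14) give, respectively,

$$\nu_{j_i}(v_i(u))\asymp n_i^{-\alpha},\qquad\|v_i(u)\|_2^2\gtrsim1/n_i,\qquad|v_i(u)|_{j_i,\infty}\lesssim2^{-j_i\sigma_g}. \tag{15}$$

**Step 2: the texture.** Choose $8H_i$ disjoint groups of $m_i$ wavelets of a level $l_i$, supported in $\{1/2<x_1<1\}$. Let $\Phi_{i,k}$ be the sum of the $k$-th group, multiplied by $2^{-l_i(\sigma_g+D/2)}$. The parameters are as follows.

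- If $\tau=r$, take $2^{l_i}\asymp n_i^{h_0/D}$ and $m_i=1$.
- Otherwise take $2^{l_i}\asymp n_i^{\alpha/(\sigma_g+\sigma_d)}$ and $m_i\asymp2^{l_iD}/H_i$, with a small constant. In this case $h=1-\tau\alpha$.

There are enough wavelets because $2^{l_iD}\gtrsim n_i^{h_0}$ and $h<h_0$. In both cases, substitution gives

$$\|\Phi_{i,k}\|_2^2\asymp1/n_i,\qquad\nu_{l_i}\Big(\sum_{k\in S}\pm\Phi_{i,k}\Big)\asymp n_i^{-\alpha}\ \text{ whenever }|S|\ge H_i. \tag{16}$$

Let $\mathcal C_i:\{\pm1\}^{H_i}\to\{\pm1\}^{8H_i}$ be a Varshamov–Gilbert code. Define $\mathcal P$ to be the set of all

$$p=1+c\sum_{i\ge i_0}\Big(s_i\,v_i(u_i)+\sum_k\mathcal C_i(u_i)_k\,\Phi_{i,k}\Big),\qquad u_i\in\{\pm1\}^{H_i},\ s_i\in\{\pm1\}.$$

For large $A$, both $j_i$ and $l_i$ increase strictly, so no wavelet is used twice. For small $c$, every $p$ lies in $\mathcal H$ and takes values in $[1/2,3/2]$.

**Step 3: an estimator with rate $n^{-\alpha}$.** By Chebyshev's inequality and (16), the sign of $P_n\Phi_{i,k}$ differs from $\mathcal C_i(u_i)_k$ with probability $\lesssim n_i/n$. Decoding to the nearest codeword fails only if at least $H_i/2$ of these signs are wrong. By Markov's inequality, this also has probability $\lesssim n_i/n$.

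For the true $u_i$, (15) shows that the sign of $P_nv_i(u_i)$ differs from $s_i$ with probability $\lesssim n_i/n$. Thus $(u_i,s_i)$ is recovered except with probability $\lesssim n_i/n$.

Summing a geometric series, all stages with $n_i\le n/C$ are recovered with probability at least $0.9$ if $C$ is large. Output any member of $\mathcal P$ with the recovered parameters. By (1), (15) and (16), its loss is $\lesssim\sum_{n_i>n/C}n_i^{-\alpha}\lesssim n^{-\alpha}$.

**Step 4: every GAN is slower.** Fix $N$, $\eta$ and $\mathcal D$. Let $i$ be the first stage with $N_i\ge C_1N/\eta^2$, where $C_1\ge N_{i_0}$ is a constant to be chosen.

The assumption on $\eta$ gives $N/\eta^2\le N^{1/h_0}$. By (14), $2^{j_iD}\lesssim N_i^{h_0}\lesssim C_1^{h_0}N$. Hence

$$\frac{N+2^{j_iD}}{N_i}\lesssim C_1^{h_0-1}\eta^2,$$

with an implied constant independent of $C_1$. Since $h_0<1$, we can fix $C_1$ so large that Lemma 8 provides $u$ with

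$$\|2c\,v_i(u)\|_{\mathcal D}\le\eta\rho_N/2. \tag{17}$$

Let the truth $P$ have $u_i=u$, and let $Q$ be any $(\eta/2)$-solution. There are two cases.

- If $Q$ has $u_i\ne u$, the two codewords differ in at least $H_i$ places. By (1) and (16), $d_{\mathcal F}(P,Q)\gtrsim n_i^{-\alpha}$.
- If $Q$ has $u_i=u$, then by (17), reversing its sign $s_i$ gives another $\eta$-solution. One of these two solutions has the sign opposite to that of $P$. By (1) and (15), its loss is $\gtrsim n_i^{-\alpha}$.

Therefore $G_N^\eta\gtrsim n_i^{-\alpha}\asymp(\eta^2/N)^{\alpha/(1+\delta)}$. ∎

## Appendix E. Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Draw independent samples from $P$ and $Q$. Then $\mathbb E\,d_{\mathcal D}(P_N,Q_N)\le3\rho_N$, so $d_{\mathcal D}(P_N,Q_N)\le6\rho_N$ with probability at least $1/2$. With positive probability, this event and both accuracy guarantees hold together.

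The two objectives then differ by at most $6\rho_N$ everywhere. Any $G$ within $\rho_N$ of optimal for one is therefore within $13\rho_N$ of optimal for the other. Such a $G$ is within $\epsilon$ of both $P$ and $Q$. ∎

*Proof of Proposition 6.* For each $N$-point set $S$ and each $f\in\mathcal F$, let $f_S$ equal $2N+\hat P(S)f$ on $S$ and $f$ elsewhere. Let $\mathcal D$ be the class of these functions. Since every $Q\in\mathcal P$ is nonatomic, $Qf_S=Qf$, and the sample points are almost surely distinct.

If $S$ is the sample, then $(P_N-Q)f_S=2N+(\hat P-Q)f$. Any other $S$ misses at least one sample point, so $|(P_N-Q)f_S|\le2N(1-1/N)+2=2N$. Taking the supremum proves the claim. ∎
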